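# How Many Truth Values Can Robust CTL Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CTL (rCTL) and robust CTL\* (rCTL\*) use five truth values to grade violations of a specification, at no cost in complexity. These values are motivated by counting violations, yet they do not separate one violation from a million. We classify all refinements obtained by adding counting thresholds. For every fixed finite refinement, model checking, satisfiability, and synthesis keep their complexity in both logics. For every infinite refinement, however far apart its thresholds are, five of these six problems are undecidable. Only rCTL model checking survives, provided the relevant thresholds are known.

There is an exception for rCTL specifications $\Phi\Rightarrow\Psi$ with implication-free $\Phi$ and $\Psi$. Suppose that the thresholds count only violations, are efficiently recognizable, and have superpolynomial gaps. Then satisfiability and synthesis remain EXPTIME-complete, despite infinitely many truth values. No polynomial growth rate suffices for this, and negating the implication restores undecidability.

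## 1 Introduction

A reactive system is often specified by an implication $\Phi\Rightarrow\Psi$ between an assumption and a guarantee. Building on robust LTL [2], Nayak, Neider, Roy, and Zimmermann [1] gave CTL and CTL\* a five-valued semantics in which the guarantee may be violated no more severely than the assumption. They showed that this leaves the complexity of model checking, satisfiability, and synthesis unchanged.

Their running example is $\forall\Box\neg H\Rightarrow\forall\Box\exists\bigcirc R$: if no human visits a robot's dock, then the robot can always return there in one step. In the five-valued semantics, a single visit excuses any finite number of failures of the robot. A designer may want more, for instance:

- at most one visit should lead to at most one failure;
- at most ten visits should lead to at most ten failures; and
- the same should hold for every number in a chosen set $T$.

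Nayak et al. note that their semantics does not make such distinctions. We determine how many of them can be added before their results fail. The counting argument behind the five values yields a family of semantics, which we call *scales* (Section 3). The original semantics is the coarsest one.

Our first contribution is a dichotomy. All six complexity results hold on every finite scale. On every infinite scale, five of the problems are undecidable (Sections 3.4 and 5). For exact counting, work on counting logics [6] makes undecidability plausible. Our point is that no thinning of the thresholds helps, even though a sparse scale compares counts only very coarsely.

Our second contribution concerns *assume-guarantee specifications*, by which we mean rCTL formulas $\Phi\Rightarrow\Psi$ with implication-free $\Phi$ and $\Psi$. Here the spacing of the thresholds does matter. Satisfiability and synthesis remain EXPTIME-complete on *sparse* scales, whose thresholds count violations, are efficiently recognizable, and have superpolynomial gaps (Section 4.1). An example is $T=\{0\}\cup\{2^{k!}\mid k\ge1\}$. Each of the following changes leads to undecidability:

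- requiring only polynomial growth of the thresholds, of any fixed degree (Theorem 9);
- negating the implication (Theorem 6); or
- passing to model checking of the per-path implication $\forall(\varphi\Rightarrow\psi)$ (Theorem 11).

**Table 1.** Overview for a fixed scale. The problems are complete for the listed classes.

| Problem | Finite scale | Infinite scale |
|---|---|---|
| rCTL model checking | PTIME | polynomial, given the thresholds below the number of states |
| rCTL satisfiability, synthesis | EXPTIME | undecidable |
| the same, for assume-guarantee specifications | EXPTIME | EXPTIME if sparse; undecidable on some other scales |
| rCTL\* model checking | PSPACE | undecidable |
| rCTL\* satisfiability, synthesis | 2EXPTIME | undecidable |

## 2 Notation and Review of Robust CTL

Kripke structures have a total transition relation and at least one initial state. Paths are infinite. The logics rCTL and rCTL\* have the syntax of CTL and CTL\*, with primitives $\wedge,\vee,\neg,\Rightarrow,\exists,\forall,\bigcirc,\Diamond,\Box,\mathbf U,\mathbf W$. We omit the dots that [1] places on temporal operators. The size of a formula is its number of distinct subformulas.

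A formula is *implication-free* if it does not contain $\Rightarrow$. We abbreviate $\neg\alpha\vee\beta$ by $\alpha\to\beta$ and define $\leftrightarrow$ from $\to$. These abbreviations do not count as implications.

A strategy maps nonempty sequences of input letters to output letters. It induces a Kripke structure whose states are these sequences, each labeled by its last input and its output. The sequences of length one are initial. Model checking, satisfiability, and synthesis ask whether a formula has the value *true* at all initial states of, respectively, a given finite structure, some structure, or the structure of some strategy. The set of propositions is part of the input.

We use three known results.

**Fact A** (see [1]). In the five-valued semantics, each bit of an rCTL formula translates into a $\mu$-calculus formula of linear size. Each bit of an rCTL\* formula translates into a CTL\* formula of linear size. Both translations proceed operator by operator. Satisfiability and synthesis for the $\mu$-calculus are in EXPTIME. The problems for CTL and CTL\* are complete for the classes in the middle column of Table 1.

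**Fact B** (see [5]). Consider a game with $N$ positions whose winning condition is a Boolean combination, of size $O(k)$, of $k$ Büchi conditions. The game is determined and can be solved in time $(2N)^{\mathrm{poly}(k)}$. The winner needs at most $2^{O(k\log k)}$ memory states. This follows from the reduction to parity games by latest appearance records.

**Fact C** [4]. A *two-counter machine* has an initial instruction $0$, a separate halting instruction, and instructions of two forms:

- "increment counter $i$ and go to $\ell'$";
- "if counter $i$ is zero, go to $\ell'$; otherwise decrement it and go to $\ell''$".

It is undecidable whether such a machine halts when started with both counters zero.

## 3 Robust CTL over Counting Scales

The five values are motivated in [1, 2] by viewing $\Box p$ as a counting problem: only the numbers of zeros and ones in the sequence of truth values of $p$ should matter. Accordingly, a *test* is a nonempty proper subset of $\{0,1\}^\omega$ that is closed under permuting positions and under changing zeros into ones. Examples are, for $t\in\mathbb N$:

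- $Z_t$: at most $t$ zeros;
- $Z_{\mathrm{fin}}$: finitely many zeros;
- $O_{\mathrm{inf}}$: infinitely many ones;
- $O_t$: more than $t$ ones.

**Lemma 1.** *The tests are exactly the members of the chain*
$$Z_0\subset Z_1\subset\cdots\subset Z_{\mathrm{fin}}\subset O_{\mathrm{inf}}\subset\cdots\subset O_1\subset O_0 .$$

*Proof.* Two sequences are permutations of each other if and only if they have the same numbers of zeros and of ones. Order the classes as follows: first those with $0,1,2,\dots$ ones, then the class with infinitely many of both, then those with $\dots,2,1,0$ zeros. Changing zeros into ones can move a sequence into every later class and into no earlier one. So the tests are the nonempty proper final segments of this order. ∎

A *scale* is a set of tests that contains $Z_0$, $Z_{\mathrm{fin}}$, $O_{\mathrm{inf}}$, and $O_0$. We describe it by a pair $(T,T')$, where $T$ is the set of $t$ with $Z_t$ in the scale and $T'$ is the set of $t$ with $O_t$ in the scale. The scale is fixed and is not part of the input.

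### 3.1 Semantics

We define when a formula *holds at* a test $Q$ of the scale. Its value $V$ is the set of tests at which it holds, and it is *true* if it holds at all of them.

- Propositions and $\wedge,\vee,\exists,\forall,\bigcirc,\Diamond,\mathbf U$ have their classical meaning, with all arguments evaluated at $Q$.
- $\Box\varphi$ holds at $Q$ if the sequence $x$ belongs to $Q$, where $x_j=1$ if and only if $\varphi$ holds at $Q$ in position $j$.
- $\varphi\mathbin{\mathbf W}\psi$ is defined like $\Box\varphi$, except that $x_j=1$ also if $\psi$ holds at $Q$ in some position $i\le j$.
- $\neg\varphi$ holds at $Q$ if $\varphi$ fails at $Z_0$.
- $\varphi\Rightarrow\psi$ holds at $Q$ if $V(\varphi)\subseteq V(\psi)$ or $\psi$ holds at $Q$.

On the scale $(\{0\},\{0\})$ this is the semantics of [1], with one test per bit. Structural induction gives the following properties.

1. A formula that holds at $Q$ holds at every larger test. Hence a formula is true if and only if it holds at $Z_0$. Also, $\varphi\Rightarrow\psi$ is true if and only if $V(\varphi)\subseteq V(\psi)$.
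2. Whether an implication-free formula $\Theta$ holds at $Q$ is independent of the scale. At $Z_0$ it has its classical meaning. Thus $\neg\neg\Theta$ is true if $\Theta$ holds classically, and has value $\emptyset$ otherwise.
3. Values are preserved by unfolding a structure and by duplicating subtrees.

**Example 1.** Suppose that $\forall\Box\neg H\Rightarrow\forall\Box\exists\bigcirc R$ is true, and let $t\in T$. If every path has at most $t$ visits to the dock, then every path has at most $t$ positions from which the robot cannot return in one step. This is the behavior requested in the introduction.

### 3.2 Finite Scales

Finitely many thresholds can be absorbed into the translations of [1].

**Theorem 2.** *On every finite scale, the problems in Table 1 are complete for the classes in its middle column.*

*Proof.* The lower bounds follow from Property 2 and Fact A. For assume-guarantee specifications, use $(p\vee\neg p)\Rightarrow\Psi$. The upper bound for rCTL model checking is Theorem 4 below.

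For the other upper bounds, we extend the translations of Fact A. An implication is a Boolean combination of the finitely many translations of its arguments, and $\Box$ is a special case of $\mathbf W$. So the only new case is $\mathbf W$ at $Z_t$ and at $O_t$. Let $\alpha,\beta$ translate its arguments at the test in question, and put
$$\theta_0=\alpha\mathbin{\mathbf W}\beta,\qquad \theta_{j+1}=\alpha\mathbin{\mathbf W}(\beta\vee\bigcirc\theta_j),$$
$$\eta_0=\Diamond(\alpha\vee\beta),\qquad \eta_{j+1}=\Diamond(\beta\vee(\alpha\wedge\bigcirc\eta_j)).$$
Splitting a path at the first zero of its sequence shows that $\theta_t$ expresses $Z_t$. Splitting at the first one shows that $\eta_t$ expresses $O_t$.

For rCTL, put the given path quantifier in front of every temporal operator of these formulas. This is correct because the splitting position depends only on the prefix up to it. All translations remain linear. ∎

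### 3.3 rCTL Model Checking

On a finite structure, rCTL cannot distinguish large thresholds.

**Lemma 3.** *In a structure with $N$ states, let $t\ge N$. Every rCTL formula holds in the same states at $Z_t$ as at $Z_{\mathrm{fin}}$, and in the same states at $O_t$ as at $O_{\mathrm{inf}}$, whenever these tests belong to the scale.*

*Proof.* For a set $B$ of states, let $\mathrm{lo}_B(s)$ and $\mathrm{hi}_B(s)$ be the infimum and the supremum of the number of visits to $B$ on paths from $s$. We claim that each is attained and is either at most $N$ or infinite. A path with more than $N$ visits repeats a state of $B$, which gives a path with infinitely many visits. A path with finitely many visits has a suffix avoiding $B$, and that suffix can be reached by a simple path.

Now use structural induction. The only nontrivial case is a quantified formula $\Phi\mathbin{\mathbf W}\Psi$, which includes $\Box$. Evaluate both arguments at the test in question. Replace the outgoing edges of every state satisfying $\Psi$ by a self-loop, and let $G$ be the set of states satisfying $\Phi\vee\Psi$.

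The sequences in the definition of $\mathbf W$ are then exactly the sequences of membership in $G$ along paths of the modified structure. So the formula is decided by comparing $\mathrm{lo}$ or $\mathrm{hi}$, for $G$ or its complement, with $t$. For $t\ge N$, this comparison only asks whether the number is finite. ∎

Consequently, the running time obtained in [1] for five values suffices for every scale.

**Theorem 4.** *Given the elements of $T$ and $T'$ below $N$, an rCTL formula $\Phi$ can be evaluated on a structure with $N$ states and $K$ transitions in time $O(NK|\Phi|)$.*

*Proof.* By Lemma 3, at most $2N+2$ tests matter. For each test and temporal subformula, we compute $\mathrm{lo}_B$ or $\mathrm{hi}_B$ in time $O(K)$. The former is a shortest-path problem with weights $0$ and $1$, whose targets are the states with a path avoiding $B$. The latter is infinite if a cycle through $B$ is reachable. Otherwise it is a longest-path problem in the acyclic graph of strongly connected components. The remaining temporal operators are handled as in CTL. Each Boolean connective takes time $O(N^2)$ for all tests together, and $N\le K$. ∎

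### 3.4 rCTL Satisfiability and Synthesis

Fix four propositions $E=\{a_1,b_1,a_2,b_2\}$, called *events*. For $N\in\mathbb N$, a state is *$N$-balanced* if every path from it contains every event exactly $N$ times. We first show that below a balanced state, classical CTL can simulate counters.

**Lemma 5.** *From a two-counter machine one can compute an implication-free CTL formula $\Theta$ with the following properties.*

1. *Every state satisfying $\Theta$ carries all events.*
2. *If $\Theta$ holds in an $N$-balanced state for some $N$, then the machine halts.*
3. *If the machine halts, then for all sufficiently large $N$, $\Theta$ holds at the $N$-balanced root of some tree. This tree consists of a finite path with at most one infinite ray attached to each node, and only finitely many of its labels are nonempty.*

*Proof.* Use a proposition $q_\ell$ for each instruction. For $F\subseteq E$, let $[F]$ say that exactly the events in $F$ hold. For an increment instruction, let
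$$S_\ell=[\{a_i\}]\wedge\exists\bigcirc q_{\ell'} .$$
For a conditional instruction, let
$$S_\ell=\big([\emptyset]\wedge\exists\Box(a_i\leftrightarrow b_i)\wedge\exists\bigcirc q_{\ell'}\big)\vee\big([\{b_i\}]\wedge\exists\Box(a_i\to b_i)\wedge\exists\bigcirc q_{\ell''}\big).$$
With $\ell$ ranging over the non-halting instructions, put
$$\Theta=[E]\wedge\exists\bigcirc q_0\wedge\forall\Box\bigwedge_\ell(q_\ell\to S_\ell)\wedge\forall\bigcirc\forall\Diamond\bigwedge_\ell\neg q_\ell .$$
Item 1 is immediate.

For item 2, let $r$ be balanced and satisfy $\Theta$. If $s$ is reachable from $r$, then all paths from $s$ agree on the number of occurrences of each event, and these numbers are finite. Let $c_i(s)$ be the number of $b_i$ minus the number of $a_i$ on such a path. Along an edge leaving $s$, an $a_i$ at $s$ adds one to $c_i$, and a $b_i$ at $s$ subtracts one. Both $c_i$ are zero at $r$ and at its successors.

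Suppose that $s$ carries $q_\ell$ and that $(\ell,c_1(s),c_2(s))$ is a non-halting configuration of the computation. If $\ell$ is conditional, the first disjunct of $S_\ell$ forces $c_i(s)=0$, and the second forces $c_i(s)\ge1$. So in every case $S_\ell$ supplies a successor representing the next configuration. An infinite computation would therefore yield a path that violates the last conjunct of $\Theta$.

For item 3, suppose that the machine halts after $h$ steps, and let $N>h$. Take a path $r,s_0,\dots,s_h$. Label $r$ by $E$. Label $s_j$ by the instruction of the $j$-th configuration and by the event, if any, of the step taken from it.

Attach a ray to every $s_j$. Its $k$-th node, for $k\ge1$, carries the event $e$ if and only if $k\le N-n_e$, where $n_e$ counts $e$ on $r,s_0,\dots,s_j$. The rays carry no other propositions. Then $r$ is $N$-balanced.

Since counters are nonnegative, $n_{a_i}\ge n_{b_i}$, so $a_i\to b_i$ holds along each ray. At a successful zero test, $n_{a_i}=n_{b_i}$, so $a_i\leftrightarrow b_i$ holds along the ray. Hence the rays witness the required formulas $\exists\Box(\cdots)$, and $r$ satisfies $\Theta$. ∎

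It remains to enforce balance. A sparse scale assigns the same value to very different counts. However, if deleting one occurrence changes the value, then the count lies exactly at a threshold. A single failed implication can force this for all events and all paths at once.

**Theorem 6.** *On every infinite scale, rCTL satisfiability and synthesis are undecidable. This holds for formulas $\neg(\Phi\Rightarrow\Psi)$ with implication-free $\Phi$ and $\Psi$. It also holds if only finite structures and finite-state strategies are allowed.*

*Proof.* Suppose first that $T$ is infinite, and let
$$\Phi=\neg\neg\Theta\wedge\bigwedge_{e\in E}\forall\bigcirc\forall\Box\neg e,\qquad \Psi=\bigvee_{e\in E}\exists\Box\neg e .$$
The formula $\neg(\Phi\Rightarrow\Psi)$ is true if and only if, at some test, $\Phi$ holds and $\Psi$ fails. The tests $Z_{\mathrm{fin}}$, $O_{\mathrm{inf}}$, and $O_t$ are closed under prepending a bit, so at these tests $\Phi$ implies $\Psi$.

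At $Z_t$, the condition says that $\Theta$ holds and that every path contains every event at most $t$ times after its first position, but more than $t$ times in total. By Lemma 5(1), this is equivalent to $\Theta$ holding in a $(t+1)$-balanced state.

If $T$ is finite, then $T'$ is infinite, and we take
$$\Phi=\neg\neg\Theta\wedge\bigwedge_{e\in E}\forall\Box e,\qquad \Psi=\bigvee_{e\in E}\exists\bigcirc\exists\Box e .$$
The tests $Z_t$, $Z_{\mathrm{fin}}$, and $O_{\mathrm{inf}}$ are closed under deleting the first bit, so there $\Phi$ implies $\Psi$. At $O_t$, the condition again says that $\Theta$ holds in a $(t+1)$-balanced state.

In both cases, arbitrarily large $t$ are available. By Lemma 5, the formula is satisfiable if and only if the machine halts.

The tree of Lemma 5(3) is the unfolding of a finite structure of outdegree at most two. After duplicating subtrees, it is generated by a finite-state strategy with one input proposition that does not occur in the formula. Conversely, every realizing strategy induces a model. This proves the remaining claims. ∎

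**Remark 1.** The scale need not be computable. Moreover, outside the classical formula $\Theta$, the proof applies $\Box$ only to literals and does not use $\mathbf W$. So the result does not depend on how nested occurrences of $\Box$ are graded.

## 4 Assume-Guarantee Specifications

The failed implication in Theorem 6 imposes lower and upper bounds at the same threshold. A true implication instead pairs lower bounds at one threshold with upper bounds at the next. We show that a sufficiently large gap between them restores decidability.

In this section, $T'=\{0\}$ and $T=\{0=t_0<t_1<\cdots\}$. The scale is *sparse* if

- for every $d$ there is a $k$ with $t_{k+1}\ge(t_k+2)^d$; and
- membership of $t$ in $T$ is decidable in time polynomial in $t$.

### 4.1 Sparse Scales

Fix implication-free rCTL formulas $\Phi$ and $\Psi$. Let $n$ be their total size plus the number of propositions.

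We treat satisfiability and synthesis together. For satisfiability, a *model* is any labeled tree. For synthesis, the trees below different initial input letters can be chosen independently. We therefore handle each of these at most $2^n$ letters separately, and a *model* is the tree of a strategy below the chosen letter.

For $t\in\mathbb N$ and $u\in\mathbb N\cup\{\mathrm{fin}\}$, let $P(t,u)$ be the following statement:

> At the root of some model, $\Phi$ fails at $Z_t$ and $\Psi$ holds at $Z_u$.

By Property 2, this makes sense also for thresholds outside $T$. By Property 1, it is preserved when $t$ decreases or $u$ increases, where $\mathrm{fin}$ is above all numbers.

**Lemma 7.** *There is a polynomial $d=d(n)$ such that the following hold.*

1. *$P(t,u)$ is decidable in time $((t+2)(u+2))^{\mathrm{poly}(n)}$, where $\mathrm{fin}$ counts as $0$ in this bound. If it holds, it has a finite-state witness.*
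2. *$P(t,\mathrm{fin})$ implies $P(t,(t+2)^d)$.*
3. *$P(2^d,\mathrm{fin})$ implies $P(t,\mathrm{fin})$ for all $t$.*

*Proof.* We turn $P(t,u)$ into a game whose arena does not depend on $t$ and $u$.

**Normal form.** We use two Boolean-valued path operators.

- $\mathrm{Many}_c(\alpha,\beta)$ counts the positions $j$ such that $\alpha$ holds at $j$ and $\beta$ holds at all $i\le j$. It requires more than $c$ of them.
- $\mathrm{Few}_c(\alpha,\beta)$ counts the positions $j$ such that $\alpha$ fails at $j$ and $\beta$ fails at all $i\le j$. It requires at most $c$ of them, or finitely many if $c=\mathrm{fin}$.

Both are monotone in $\alpha$ and $\beta$. For $c\in\mathbb N$, the negation of $\mathrm{Few}_c(\alpha,\beta)$ is $\mathrm{Many}_c(\neg\alpha,\neg\beta)$. The operator $\mathbf W$ at $Z_c$ is $\mathrm{Few}_c$, and $\alpha\mathbin{\mathbf U}\beta$ is $\mathrm{Many}_0(\beta,\alpha\vee\beta)$. The operators $\Box$ and $\Diamond$ are special cases, and a robust negation switches to the test $Z_0$.

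After pushing negations inward, the condition in $P(t,u)$ becomes a Boolean-valued formula $\Gamma$ with $O(n)$ subformulas. It is built from constants, literals, $\wedge$, $\vee$, and path quantifiers followed by one of
$$\bigcirc,\quad \mathrm{Many}_0,\quad \mathrm{Many}_t,\quad \mathrm{Few}_0,\quad \mathrm{Few}_u .$$
Only the subscripts depend on $t$ and $u$. We call the quantified Many and Few subformulas *counting formulas*.

**Certificates.** Label the nodes of a tree additionally with subformulas of $\Gamma$ and with flags $w_\gamma$, one for each existential counting formula $\gamma$. The labeling is *consistent* if the root carries $\Gamma$ and the following hold at every node:

- its constants and literals are true;
- it carries both arguments of each of its conjunctions and an argument of each of its disjunctions;
- if it carries $\forall\bigcirc\alpha$ (or $\exists\bigcirc\alpha$), then every child (or some child) carries $\alpha$;
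- each flag is carried by some child.

A branch is *good* if, at each position carrying a counting formula $\gamma$, the suffix satisfies the path formula of $\gamma$, with its arguments read from the labels. For existential $\gamma$, this is required only if all later positions carry $w_\gamma$. A *certificate* is a consistent labeling all of whose branches are good.

We claim that a tree satisfies $\Gamma$ if and only if it has a certificate. Given a certificate, induction and monotonicity show that every formula in a label is true. For existential $\gamma$, follow the flagged children.

Conversely, label every node by the subformulas that are true there. For each existential counting formula, flag one child of each node $v$ as follows.

For $\exists\mathrm{Few}_c(\alpha,\beta)$, let $g(v)$ be the least number of counted positions on a path from $v$. Flag a child that minimizes $g$. Until $\beta$ is reached, $g$ drops by one after each counted position of the flagged path and is otherwise constant. So, if $g(v)$ is finite, that path has at most $g(v)$ counted positions.

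For $\exists\mathrm{Many}_c(\alpha,\beta)$, let $g(v)$ be the largest number of counted positions on a path from $v$, capped at $c+1$. There are three cases.

- If $g(v)=0$, flag any child.
- If $g(v)>0$ and $\alpha$ holds at $v$, flag a child that maximizes $g$. Then $v$ is counted, and the child has value at least $g(v)-1$.
- Otherwise, among the paths attaining $g(v)$, choose one whose first counted position is earliest, and flag its second node. That node has the same value of $g$ and a smaller distance to such a first counted position.

By induction on $k$, and then on this distance, the flagged path from $v$ has at least $k$ counted positions whenever $g(v)\ge k$. This proves the claim.

**The game.** The *demands* of a label are all flags and all $\alpha$ for which it contains $\exists\bigcirc\alpha$. For synthesis, the *directions* are the input letters. For satisfiability, they form a nonempty set of size $O(n)$ with at least as many elements as there are possible demands.

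Player 0 chooses the label of the root. In each round, she assigns a direction to each demand, Player 1 chooses a direction, and she chooses the next label. This label must contain the demands assigned to the chosen direction, and every $\alpha$ such that the previous label contains $\forall\bigcirc\alpha$. All labels must satisfy the first two consistency conditions, and the first label must contain $\Gamma$. For synthesis, each label must also carry the appropriate input letter. Player 0 wins if the sequence of labels is good.

Call this game $\mathcal G(t,u)$. Its arena has size $2^{\mathrm{poly}(n)}$. A winning strategy of Player 0 unfolds into a model with a certificate. Conversely, she wins by following a certificate. For satisfiability, she assigns distinct directions to distinct demands and follows an arbitrary child for unused directions. Thus she wins if and only if $P(t,u)$ holds.

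**Items 1 and 2.** Goodness for one counting formula $\gamma$ with subscript $c$ is recognized by a deterministic automaton with $O(c+1)$ states, or $O(1)$ states if $c=\mathrm{fin}$. Its acceptance condition is a Boolean combination of $O(1)$ Büchi conditions. For universal $\gamma$, the automata are as follows.

- For $\mathrm{Few}_c$ with $c\in\mathbb N$, store the count of the oldest $\gamma$-position since which $\beta$ has not occurred. Reject if it exceeds $c$.
- For $\mathrm{Few}_{\mathrm{fin}}$, check the fixed LTL property $\Box(\gamma\to(\Diamond\beta\vee\Diamond\Box\alpha))$.
- For $\mathrm{Many}_c$, call a $\gamma$-position open up to and including the $(c+1)$-th $\alpha$ from it. Store the count of the youngest open position. Reject if $\beta$ fails while a position is open. Require that, infinitely often, $\alpha$ holds or no position is open.

For existential $\gamma$, restart the automaton at every position without $w_\gamma$, reading that position as the first letter. Accept also if there are infinitely many restarts.

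The product of the arena with these automata has $((t+2)(u+2))^{\mathrm{poly}(n)}$ positions and $O(n)$ Büchi conditions. Fact B gives item 1. For $u=\mathrm{fin}$, a finite-memory winning strategy gives a model that is the unfolding of a structure with at most $(t+2)^d$ states, for a suitable polynomial $d$. Lemma 3, applied to the scale of all tests, gives item 2.

**Item 3.** We adapt the alternating-color technique [9, 10]. Define a game $\mathcal G^*$ from $\mathcal G(t,\mathrm{fin})$ by making three changes for each counting formula $\gamma$ with path formula $\mathrm{Many}_t(\alpha,\beta)$.

- Whenever a label contains $\alpha$, Player 1 may add a signal $\sigma_\gamma$ to it.
- In the definition of goodness, $\mathrm{Many}_t(\alpha,\beta)$ is replaced by $\mathrm{Many}_1(\sigma_\gamma,\beta)$.
- Player 0 also wins if $\alpha$ occurs infinitely often but $\sigma_\gamma$ does not.

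This game is independent of $t$. After taking the product with the automata, it has $2^{\mathrm{poly}(n)}$ positions and $O(n)$ Büchi conditions.

Suppose that Player 0 wins $\mathcal G^*$, and fix $t$. Let Player 1 give each signal $\sigma_\gamma$ at every $(t+1)$-th occurrence of its $\alpha$. Then the third rule never applies. Two such signals span more than $t$ occurrences of $\alpha$. So her strategy wins $\mathcal G(t,\mathrm{fin})$, and $P(t,\mathrm{fin})$ holds for all $t$.

Suppose instead that Player 1 wins. By Fact B, he has a winning strategy with at most $m=2^{\mathrm{poly}(n)}$ pairs of a position and a memory state. In a play consistent with it, any $m+1$ consecutive occurrences of $\alpha$ include a signal $\sigma_\gamma$. Otherwise a pair would repeat at two of them, and Player 0 would win by repeating that loop forever.

On these plays, therefore, $\mathrm{Many}_{2m+1}(\alpha,\beta)$ implies $\mathrm{Many}_1(\sigma_\gamma,\beta)$. A winning strategy of Player 0 in $\mathcal G(2m+1,\mathrm{fin})$ would defeat his strategy, so $P(2m+1,\mathrm{fin})$ fails. Increasing $d$ so that $2^d\ge2m+1$ proves item 3. ∎

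**Theorem 8.** *On every sparse scale, satisfiability and synthesis of assume-guarantee specifications are EXPTIME-complete. Finite models and finite-state strategies suffice.*

*Proof.* Hardness follows as in Theorem 2. For the upper bound, note that $V(\Phi)$ is empty or has a least test, because $T'=\{0\}$. Hence $V(\Phi)\subseteq V(\Psi)$ if and only if one of the following holds.

- **(a)** $\Psi$ holds at $Z_0$; or $\Phi$ fails at $Z_{\mathrm{fin}}$ and $\Psi$ holds at $O_{\mathrm{inf}}$; or $\Phi$ fails at $O_{\mathrm{inf}}$ and $\Psi$ holds at $O_0$; or $\Phi$ fails at $O_0$.
- **(b)** For some $k$, $\Phi$ fails at $Z_{t_k}$ and $\Psi$ holds at $Z_{t_{k+1}}$.
- **(c)** $\Phi$ fails at every $Z_{t_k}$ and $\Psi$ holds at $Z_{\mathrm{fin}}$.

Condition (a) uses only the four original tests. By Fact A, it is a $\mu$-calculus formula of linear size. We check in exponential time whether it has a model, and accept if so.

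Next, decide $P(2^d,\mathrm{fin})$. If it holds, Lemma 7 gives $P(t,(t+2)^d)$ for all $t$. By sparseness, $P(t_k,t_{k+1})$ then holds for some $k$, so we accept.

Otherwise, (c) has no model, and (b) can have one only with $t_k<2^d$. By Lemma 7(2), $P(t_k,t_{k+1})$ is equivalent to
$$P\big(t_k,\ \min\{t_{k+1},(t_k+2)^d\}\big).$$
There are at most $2^d$ such instances, and their arguments are bounded by $2^{O(d^2)}$. We can list and decide them in exponential time, and we accept if one of them holds.

Every accepted instance has a model of (a) or (b). It has a finite-state model by the corresponding property of the $\mu$-calculus (see [1]) or by Lemma 7(1). ∎

### 4.2 Polynomial Growth Does Not Suffice

The growth condition in Theorem 8 cannot be replaced by a polynomial of any fixed degree, because lower bounds on nested blocks multiply.

**Theorem 9.** *Let $d\ge1$, and define $T$ by $t_0=0$ and $t_{k+1}=(t_k+1)(t_k+2)^{d-1}$. On the scale $(T,\{0\})$, satisfiability and synthesis of assume-guarantee specifications are undecidable.*

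Here $t_{k+1}>t_k^d$ for all $k$. The case $d=1$ is exact counting, $T=\mathbb N$.

*Proof.* For each event $e$, put $e^1=e$ and introduce propositions $e^2,\dots,e^d$. With $\Theta$ from Lemma 5, define
$$\Theta'=\Theta\wedge\exists\Diamond\exists\Box\neg a_1^d\wedge\forall\Box\bigwedge_{e\in E}\ \bigwedge_{1\le j<d}(e^{j+1}\to e^j),$$
$$\Phi=\neg\Theta'\vee\bigvee_{e\in E}\Big(\exists\Box\neg e^d\vee\bigvee_{1\le j<d}\exists\Diamond\big(e^{j+1}\wedge\exists\bigcirc\exists(\neg e^j\mathbin{\mathbf W}e^{j+1})\big)\Big),$$
$$\Psi=\neg\neg\Theta'\wedge\bigwedge_{e\in E}\forall\Box\neg e .$$

Suppose that $\Phi\Rightarrow\Psi$ is true in a state. Then $\Theta'$ holds, since otherwise $\Phi$ would be true and $\Psi$ would have value $\emptyset$. So some path contains $a_1^d$ only finitely often, and $\Phi$ holds at some $Z_{t_k}$. Take the least such $k$. Then $\Psi$ holds at $Z_{t_k}$, so every path contains every event at most $t_k$ times. Since the state itself carries all events, $k\ge1$.

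Put $t=t_{k-1}$. As $\Phi$ fails at $Z_t$, every path contains each $e^d$ at least $t+1$ times. Moreover, every occurrence of $e^{j+1}$ is followed by at least $t+1$ occurrences of $e^j$ before any further $e^{j+1}$. It is also an occurrence of $e^j$ itself. Hence every path contains $e$ at least $(t+1)(t+2)^{d-1}=t_k$ times. The state is therefore $t_k$-balanced, and the machine halts.

Conversely, suppose that the machine halts. Take the tree of Lemma 5(3) with $N=t_{k+1}$ for a large $k$. Along each branch, number the occurrences of $e$ from $0$ to $N-1$. Put $e^j$ on those whose number is divisible by $(t_k+2)^{j-1}$. This is well defined, since the number depends only on the path from the root.

Now $\Theta'$ holds, and all the lower bounds above are met with equality for $t=t_k$. So $\Phi$ fails at $Z_{t_k}$ and $\Psi$ holds at $Z_{t_{k+1}}$. Hence $\Phi\Rightarrow\Psi$ is true. Synthesis is handled as in Theorem 6. ∎

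## 5 Robust CTL\* over Counting Scales

Since rCTL is a fragment of rCTL\*, Theorem 6 covers rCTL\* satisfiability and synthesis. For model checking, we use the number of thresholds below a count as a counter.

**Theorem 10.** *On every infinite scale, rCTL\* model checking is undecidable, even for a fixed formula.*

*Proof.* If $T$ is infinite, let $H=T$ and $\kappa_e=\Box\neg e$. Otherwise let $H=T'$ and $\kappa_e=\Box e$.

Consider a path with finitely many events. Let $r_e(j)$ be the number of elements of $H$ that are smaller than the number of occurrences of $e$ from position $j$ on. The value of $\kappa_e$ at $j$ is an injective function of $r_e(j)$, and this function is the same for all $e$. Also, $r_e(j)-r_e(j+1)\in\{0,1\}$.

Write $\varphi\approx\psi$ for $\neg\neg((\varphi\Rightarrow\psi)\wedge(\psi\Rightarrow\varphi))$. This formula is true if the two values agree, and has value $\emptyset$ otherwise. Our fixed formula is $\exists(\Diamond\mathit{halt}\wedge\Box\chi)$, where $\chi$ is the conjunction, over $e\in E$ and $i\in\{1,2\}$, of
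$$\hat e\leftrightarrow\neg(\kappa_e\approx\bigcirc\kappa_e),\qquad \mathit{zero}_i\to(\kappa_{a_i}\approx\kappa_{b_i}),\qquad \mathit{pos}_i\to\neg(\kappa_{a_i}\approx\kappa_{b_i}).$$

The structure starts in a state labeled $\{\mathit{zero}_1,\mathit{zero}_2\}$. It then follows the control graph of the machine, with one state for each outcome of an instruction:

- $\{a_i,\hat a_i\}$ for an increment;
- $\{\mathit{zero}_i\}$ for a successful zero test;
- $\{\mathit{pos}_i,b_i,\hat b_i\}$ for a decrement;
- a sink $\{\mathit{halt}\}$ for halting.

After each state carrying $\hat e$, we insert an optional state with label $\{e\}$ and a self-loop.

A path witnessing the formula reaches the sink and so has finitely many events. On it, $r_{b_i}-r_{a_i}$ starts at zero. It increases by one exactly after $\hat a_i$ and decreases by one exactly after $\hat b_i$. It is zero at $\mathit{zero}_i$ and nonzero at $\mathit{pos}_i$. So the path follows the computation, which therefore halts.

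Conversely, suppose that the machine halts. Write $H=\{h_1<h_2<\cdots\}$ and $h_0=-1$. Follow the computation. At the $k$-th last state carrying $\hat e$, use the loop to produce $h_k-h_{k-1}$ occurrences of $e$ in total. Then exactly $h_k+1$ occurrences of $e$ remain from that state on. So $r_e$ drops exactly after the states carrying $\hat e$. Hence $r_e(j)$ is the number of occurrences of $\hat e$ from $j$ on.

We may assume that the machine empties both counters before halting. Then $\hat a_i$ and $\hat b_i$ occur equally often, so $r_{b_i}-r_{a_i}$ is always the value of counter $i$. Thus $\chi$ holds at every position. ∎

Nayak et al. contrast $\forall\varphi\Rightarrow\forall\psi$ with the per-path specification $\forall(\varphi\Rightarrow\psi)$. For the latter, sparseness does not help. The proof adapts an idea from parametric LTL [7].

**Theorem 11.** *There are implication-free path formulas $\varphi$ and $\psi$ such that model checking $\forall(\varphi\Rightarrow\psi)$ is undecidable on every scale with infinite $T$.*

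*Proof.* An *emission* of an event $e$ is either *plain*, consisting of one state labeled $\{e\}$, or *marked*, consisting of two states labeled $\{\hat e\}$ and $\{e\}$. Paths of our structure consist of emissions and begin with one marked emission of each event. They may end in a sink that carries $\mathit{halt}$ and all $\hat e$. A *block* of $e$ consists of the emissions of $e$ between two consecutive occurrences of $\hat e$. Let
$$\varphi=\Big(\bigwedge_{e\in E}\big(\hat e\to\bigcirc\bigcirc(\neg e\mathbin{\mathbf W}\hat e)\big)\Big)\mathbin{\mathbf U}\mathit{halt},$$
$$\psi=\Diamond\Big(\neg\mathit{halt}\wedge\bigvee_{e\in E}\big(\hat e\wedge\bigcirc(\neg e\mathbin{\mathbf W}\hat e)\big)\Big).$$

If $\varphi$ holds at any test, the path reaches the sink. Then $\psi$ holds at $Z_{\mathrm{fin}}$ and at all larger tests. At $Z_t$, the formula $\varphi$ also says that all blocks have size at most $t+1$, while $\psi$ says that some block has size at most $t$.

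So $\varphi\Rightarrow\psi$ fails to be true exactly on the paths that reach the sink and whose blocks all have the same size $N=t+1$ for some $t\in T$. On such a path, the $j$-th emission of an event is marked if and only if $j\equiv1\pmod N$.

Represent counter $i$ by the number of emissions of $a_i$ minus that of $b_i$, modulo $N$. Unless stated otherwise, each emission below may be plain or marked. A *check* of counter $i$ emits any number of pairs $a_i,b_i$, then a marked $a_i$, and then one $b_i$. Its outcome is "zero" if this last emission is marked, and "nonzero" otherwise. On the paths just described, a check preserves the counter and has the correct outcome.

Build the structure from the control graph of the machine.

- An increment emits $a_i$ and then requires a check with outcome "nonzero".
- A conditional instruction branches on a check. On outcome "nonzero", it also emits $b_i$.
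- The halting instruction allows arbitrary further emissions before entering the sink.

The check after an increment excludes overflow. So a path on which the implication is not true describes a halting computation.

Conversely, given a halting computation, choose $t\in T$ above all its counter values. Mark emissions according to their number modulo $t+1$, extend each check up to a marked $a_i$, and complete all blocks before entering the sink. The implication is not true on this path. ∎

## 6 Related Works

The five values and their counting motivation are due to Tabuada and Neider [2]. Anevlavis et al. [3] derive the infinitely many permutation classes used in Lemma 1. They then merge them into five by appealing to the stutter invariance of the fragment with $\Box$ and $\Diamond$. Neider, Weinert, and Zimmermann [13] combine robustness with timing bounds while keeping five values. Bloem et al. [12] compare numbers of assumption and guarantee violations using error functions supplied by the designer.

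The closest branching-time work is Counting CTL, by Laroussinie, Meyer, and Petonnet [6]. They show that model checking with simple counting constraints is polynomial, and that satisfiability is undecidable once counts can be subtracted. Theorems 2 and 4 use standard techniques of the kind found there and in fair CTL model checking [15]. Theorem 6 has neither subtraction nor numerical constants available, and it applies to every infinite set of thresholds. Verifying zero tests on side branches goes back to Lincoln, Mitchell, Scedrov, and Shankar [8].

Alur, Etessami, La Torre, and Peled [7] showed that parametric LTL becomes undecidable when one parameter serves as both an upper and a lower bound. Theorem 11 carries this phenomenon over to robust implication. Operators that tolerate a bounded number of mistakes appear in Kuperberg's logic for regular cost functions [11]. Lemma 7(3) adapts the alternating-color technique of Kupferman, Piterman, and Vardi [9] and its extension to costs by Zimmermann [10]. Theorems 8 and 9 treat a situation between equal and independent parameters: the two bounds are consecutive elements of a prescribed set.

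Infinitely many truth values do not cause undecidability by themselves. Real-valued Gödel temporal logic has the same implication and is decidable [14]. In our setting, the values also record counts along paths, and the reductions exploit this.

## 7 Conclusion

Among the counting refinements of rCTL and rCTL\*, exactly the finite ones preserve all six complexity results of Nayak et al. On every infinite scale, five of the problems are undecidable. For a single top-level implication between implication-free rCTL formulas, however, sparse scales provide infinitely many degrees of violation while satisfiability and synthesis stay EXPTIME-complete. No fixed polynomial growth rate guarantees this.

We have not classified assume-guarantee specifications on all non-sparse scales. Theorem 9 uses an exact recurrence between consecutive thresholds, and we leave open whether some infinite scale with polynomially bounded gaps is decidable.
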